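# Occupancy Weighting without Convexity: Width Barriers for Neural Fitted $Q$-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy-weighted fitted $Q$-evaluation (FQE) converges without Bellman completeness when the fitted class is convex. Finite-width neural networks are not convex, and we show that exact optimization and overparameterization do not make up for this. For every discount $\gamma>1/2$ and every sufficiently large width, we construct a six-dimensional problem whose $Q$-function is a single ReLU neuron. On this problem, FQE over two-layer networks stays bounded away from the truth, despite exact weights, unlimited data, and globally optimal regressions. The threshold $1/2$ is sharp. For $\gamma>1/\sqrt2$, the relative error can approach $(1-\gamma^2)^{-1/2}$, the largest value possible for any class closed under scaling, realizable or not. For $\gamma\ge0.99$, a second construction attains this error at every depth, with an input dimension that exceeds the first-layer width by one. A norm constraint restores a guarantee, whose order we determine. For width $m$, norm bound $B$, horizon $H\ge100$, and a $Q$-function with $2\le s\le m$ neurons, the worst-case limiting error is of order $B\min\{1,\sqrt{H/m},H\sqrt s/m\}$.

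## 1 Introduction

Fitted $Q$-evaluation (FQE) estimates the value function $Q^\pi$ of a policy through a sequence of regressions on bootstrapped targets (Ernst et al., 2005; Munos and Szepesvári, 2008). Most of its guarantees assume Bellman completeness, meaning that the fitted class is closed under Bellman updates. Van der Laan and Kallus (2025) showed that this assumption can be traded for a change of regression weights. Under the discounted occupancy of the target policy, the Bellman operator is an $L^2$ contraction, and projection onto a closed convex class does not expand distances. Realizability of $Q^\pi$ is then enough.

The second half of this argument uses convexity, which finite-width networks lack. Van der Laan and Kallus point this out. They observe that large networks approximate convex classes, and they name optimization error as the additional quantity that a direct analysis would have to control. Suppose, then, that the weights are exact, the sample is infinite, every regression is solved globally, and the network is far wider than $Q^\pi$ requires. Must FQE come close to $Q^\pi$?

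We show that it need not. A Bellman target can contain a component that the network can fit only by using all of its neurons. If this component explains more of the target than $Q^\pi$ does, least squares spends the whole network on it. The next Bellman update can then recreate the same situation.

1. **Failure at arbitrarily large width.** In dimension six, with a one-neuron $Q$-function, two-layer ReLU networks can fail for every $\gamma>1/2$. For $\gamma>1/\sqrt2$, their worst-case error tends, as the width grows, to the bound that holds without realizability.

2. **Failure at every depth.** For $\gamma\ge0.99$ and first-layer width $m$, one problem in dimension $m+1$ defeats every choice of later layers. Its $Q$-function has two neurons, and we compute all FQE iterates exactly.

3. **A sharp width–horizon law.** For norm-constrained two-layer networks, we prove matching upper and lower bounds. The width must grow linearly with the horizon, even for a two-neuron $Q$-function.

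### 1.1 Related Work

**Fitted Bellman iteration.** Standard analyses of neural fitted iteration assume that Bellman images can be approximated by the network class (Fan et al., 2020; Nguyen-Tang et al., 2021). Occupancy weighting removes this requirement for convex classes (van der Laan and Kallus, 2025, 2026). Weighted tournaments handle finite nonconvex classes through a different estimator (van der Laan et al., 2026). The counterexamples of Baird (1995), Foster et al. (2022), and Jia et al. (2024) rely on distribution shift. Ours have none.

**Nonlinear temporal-difference learning.** Tsitsiklis and Van Roy (1997) gave an on-policy divergence example with a specially designed spiral approximator. The closest work to ours is that of Brandfonbrener and Bruna (2020). They generalized the spiral, showed that homogeneity of ReLU networks draws the on-policy TD flow toward a bounded set, and suggested using structure in the value function to obtain stronger conclusions. Proposition 1(ii) is a fitted analogue of their bound. Our examples show that, for FQE, even a one-neuron value function does not improve it. Convergence results for wide networks kept near initialization (Cai et al., 2019) concern an approximately linear class.

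**Sparse approximation and ReLU geometry.** Our upper bound combines Maurey's sampling argument (see Barron, 1993) with the pivotal rounding of Deville and Tillé (1998). Offsetting nonconvexity by extra sparsity is familiar from sparse optimization (Shalev-Shwartz et al., 2010; Jain et al., 2014; Liu and Barber, 2020). Our first construction follows kink hyperplanes along a sequence of networks, as Dereich et al. (2024) do to study existence of minimizers. The second uses the standard fact that a narrow first layer ignores some input direction (Lu et al., 2017), together with the Cramér–Rao argument and a Stein kernel (Stein, 1986).

### 1.2 Preliminaries

We use the setting of van der Laan and Kallus (2025), with state–action pairs represented as points of $[-1,1]^d$. The mean reward $r_0$ is bounded, $P_\pi$ is the target-policy transition operator, and $Q^\pi$ is the bounded fixed point of $\mathcal TQ=r_0+\gamma P_\pi Q$.

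Let $\nu_b$ be the offline distribution. For $\beta\in(\gamma^2,1)$, let $d_\beta$ be the normalized $\beta$-discounted occupancy of $\pi$, started from the state marginal of $\nu_b$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(d_\beta)$, and $\|\cdot\|_\infty$ for the supremum over the state–action space. Van der Laan and Kallus show that
$$
\|\mathcal Tf-\mathcal Tf'\|\le\bar\gamma\|f-f'\| \tag{1}
$$
with $\bar\gamma=\gamma/\sqrt\beta$.

An *on-policy instance* is an MDP with one action, deterministic rewards, and stationary $\nu_b$. In this case $d_\beta=\nu_b$, so the exact occupancy weights equal one for every $\beta$. By Jensen's inequality, (1) then holds with $\bar\gamma=\gamma$, and we use this value. The horizon is $H:=(1-\bar\gamma)^{-1}$.

## 2 Neural Fitted $Q$-Evaluation with Exact Weights

### 2.1 Population Recursion and Network Classes

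For a class $\mathcal F$ and tolerance $\tau\ge0$, a *$\tau$-run* is a sequence with $Q^{(0)}=0$, $Q^{(k+1)}\in\mathcal F$, and
$$
\|Q^{(k+1)}-\mathcal TQ^{(k)}\|^2\le\inf_{f\in\mathcal F}\|f-\mathcal TQ^{(k)}\|^2+\tau .
$$
A $0$-run is occupancy-weighted FQE with no statistical, optimization, or weight error. Write $\varepsilon_k:=\|Q^{(k)}-Q^\pi\|$.

With $\sigma(t)=\max\{t,0\}$, the two-layer networks of width $m$ are
$$
\mathcal N_m:=\Big\{c+\sum_{j=1}^m a_j\sigma(h_j):\ c,a_j\in\mathbb R,\ h_j\text{ affine}\Big\}.
$$
The subclass $\mathcal N_{m,B}$ requires $|c|+\sum_j|a_j|\le B$. It also requires the coefficient vector of each $h_j$, including its intercept, to have $\ell_1$ norm at most one. We write $\mathcal N_{\infty,B}$ for the closed convex hull of $\mathcal N_{1,B}$, a convex network class in the sense of Bach (2017). Finally, $\mathcal I_m$ consists of all square-integrable functions of $m$ linear projections of the input, where the projections may vary with the function.

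Two elementary bounds serve as benchmarks.

**Proposition 1 (Bounds without convexity).** *Every $\tau$-run has the following properties.*

*(i) If $Q^\pi\in\mathcal F$, then $\varepsilon_{k+1}\le2\bar\gamma\varepsilon_k+\sqrt\tau$.*

*(ii) If $\mathcal F$ is closed under scalar multiplication, then $\varepsilon_k\le(1-\bar\gamma^2)^{-1/2}\|Q^\pi\|+H\sqrt\tau$.*

Thus, when $\gamma<1/2$, choosing $\beta>4\gamma^2$ makes convexity unnecessary. Part (ii) does not assume realizability. It holds even when $\mathcal F$ is an arbitrary line through the origin.

### 2.2 Population Geometry of the Counterexamples

Our constructions make a network class behave like the union of two lines in a plane. Identify $Q^\pi$ with $\mathbf e_1=(1,0)$ and a competing function with a unit vector $v$. Let $P_\pi$ act on this plane by a matrix $\Omega$ of operator norm at most one. The Bellman image of $\lambda v$ is
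$$
b(\lambda):=\mathbf e_1+\gamma\Omega(\lambda v-\mathbf e_1).
$$
Least squares prefers the line $\mathbb Rv$ to the correct line $\mathbb R\mathbf e_1$ when
$$
\Delta(\lambda):=\{v\cdot b(\lambda)\}^2-\{\mathbf e_1\cdot b(\lambda)\}^2>0 .
$$
While this holds, the iterates are $\lambda_k^\star v$, where $\lambda_0^\star=0$ and $\lambda_{k+1}^\star=v\cdot b(\lambda_k^\star)$. We use three configurations, each verified by substitution. Put $\varsigma:=\sqrt{1-\gamma^2}$.

**P1. Rotation.** For $\gamma>1/\sqrt2$, take $v=\mathbf e_2$, $\Omega\mathbf e_1=(\gamma,-\varsigma)$, and $\Omega\mathbf e_2=(\varsigma,\gamma)$. Then
$$
b(\lambda)=(\varsigma+\gamma\lambda)(\varsigma,\gamma),\qquad
\lambda_k^\star=\frac{\gamma}{\varsigma}(1-\gamma^{2k}),\qquad
|\lambda_k^\star v-\mathbf e_1|\to\frac1\varsigma ,
$$
and $\Delta(\lambda)=(\varsigma+\gamma\lambda)^2(2\gamma^2-1)$ is positive for $\lambda\ge0$.

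**P2. Nearby lines.** For $1/2<\gamma\le1/\sqrt2$, choose $\alpha\in(0,\pi/4)$ with $2\gamma\cos\alpha>1$. Take $v=(\cos2\alpha,\sin2\alpha)$ and $\Omega=\mathbf n(v^\perp)^\top$, where $\mathbf n=(-\sin\alpha,\cos\alpha)$ and $v^\perp=(-\sin2\alpha,\cos2\alpha)$. For every $\lambda$,
$$
b(\lambda)=\mathbf e_1+\gamma\sin(2\alpha)\,\mathbf n,\qquad
\Delta(\lambda)=\sin^2(2\alpha)(2\gamma\cos\alpha-1)>0,
$$
and $|\lambda v-\mathbf e_1|\ge\sin2\alpha$. This lower bound tends to $\sqrt{4\gamma^2-1}/(2\gamma^2)$ as $\cos\alpha\downarrow1/(2\gamma)$.

**P3. A small competitor.** For $H=(1-\gamma)^{-1}\ge100$, take $v=\mathbf e_2$, $\Omega\mathbf e_2=0$, and $\gamma\Omega\mathbf e_1=(1-2/H,-14/H)$. The norm condition on $\Omega$ reduces to $2H\ge199$. Here $b(\lambda)=(2/H,14/H)$ for every $\lambda$.

The main difficulty is to show that a very wide network cannot fit a combination of the two directions.

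## 3 Theoretical Guarantees and Their Limits

### 3.1 Failure at Arbitrarily Large Width

Define
$$
\Phi(\gamma):=\begin{cases}\sqrt{4\gamma^2-1}\,/\,(2\gamma^2),&1/2<\gamma\le1/\sqrt2,\\[2pt](1-\gamma^2)^{-1/2},&1/\sqrt2<\gamma<1.\end{cases}
$$

**Theorem 1 (One neuron in six dimensions).** *Fix $\gamma\in(1/2,1)$ and $0<\varphi<\Phi(\gamma)$. There are $m_0,M<\infty$ and $\tau_0>0$, depending only on $(\gamma,\varphi)$, with the following property. For every $m\ge m_0$, there is an on-policy instance with $d=6$, $Q^\pi\in\mathcal N_1$, and $1\le\|Q^\pi\|\le\|Q^\pi\|_\infty\le2\le M$ such that, for every class*
$$
\{f\in\mathcal N_m:\|f\|_\infty\le M\}\subseteq\mathcal F\subseteq\mathcal N_m ,
$$
*every $\tau_0$-run satisfies $\liminf_k\varepsilon_k\ge\varphi\|Q^\pi\|$.*

By Proposition 1, neither the threshold $1/2$ nor the constant $(1-\gamma^2)^{-1/2}$ can be improved. At $\gamma=0.99$, the limiting error is about seven times that of the zero initialization. The tolerance $\tau_0$ does not shrink with the width, and it covers the possibility that exact minimizers do not exist.

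The conclusion also holds for empirical FQE on one reused sample of independent transitions. The bounded class in Theorem 1 has finite pseudo-dimension (Bartlett et al., 2019). Its regression losses therefore converge uniformly over pairs of fitted and target networks. With probability tending to one as the sample grows, every sequence of empirical regressions solved to accuracy $\tau_0/2$ is a $\tau_0$-run.

### 3.2 Failure at Every Depth

**Theorem 2 (Arbitrary later layers).** *Let $\gamma\in[0.99,1)$ and $m\ge2$. There is an on-policy instance with $d=m+1$, $Q^\pi\in\mathcal N_2$, $\|Q^\pi\|=1$, and $\|Q^\pi\|_\infty\le3$ such that, for every class*
$$
\{f\in\mathcal N_m:\|f\|_\infty\le3/\varsigma\}\subseteq\mathcal F\subseteq\mathcal I_m ,
$$
*the $0$-run exists, is unique in $L^2$, and satisfies*
$$
\varepsilon_k^2=1+\frac{\gamma^2}{1-\gamma^2}\,(1-\gamma^{2k})^2 .
$$

The theorem covers all fully connected ReLU architectures whose first hidden layer has width $m$, since later layers can pass a bounded scalar forward unchanged. Those layers may have any width and depth, and the output may be clipped at any level of at least $3/\varsigma$. The error increases at every iteration and converges to the bound of Proposition 1(ii).

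### 3.3 The Sharp Rate under a Norm Constraint

A norm bound forces a wide network to contain some neurons with small coefficients, which can be reassigned at little cost. The next result quantifies this effect. Let
$$
\mathcal R(m,s,H):=\min\Big\{1,\ \sqrt{\frac Hm},\ \frac{H\sqrt s}{m}\Big\}.
$$

**Theorem 3 (Width–horizon law).** *Let $\mathcal F=\mathcal N_{m,B}$.*

*(i) In every MDP with $Q^\pi\in\mathcal N_{s,B}$, $1\le s\le\infty$, every $\tau$-run with $\tau\le B^2/m^2$ satisfies*
$$
\varepsilon_k\le\bar\gamma^kB+3B\,\mathcal R(m,s,H).
$$

*(ii) Let $\gamma\in[0.99,1)$ and $2\le s\le m$. There is an on-policy instance with $d\le3m/2$, $Q^\pi\in\mathcal N_{s,B}$, and $\|r_0\|_\infty\le B/H$ whose unique $0$-run satisfies*
$$
\varepsilon_k\ge\frac{B}{1400}\,\mathcal R(m,s,H)\qquad\text{for all }k\ge1 .
$$

For small $\epsilon$ and $m\ge s\ge2$, a width of order $H\min\{\epsilon^{-2},\sqrt s\,\epsilon^{-1}\}$ is therefore necessary and sufficient to guarantee limiting error $\epsilon B$ in all dimensions. The approximation error is already zero at width $s$. Hence the four error sources of the convex theory (iteration, sampling, approximation, and weights) do not account for the error of neural FQE, even when optimization error is added.

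## 4 Discussion

Occupancy weighting makes the Bellman operator contractive, but a projection onto finite-width networks can undo that contraction. Without a norm constraint, no two-layer width prevents this in the worst case. With one, the required width grows linearly with the horizon.

The lower bounds have a specific scope. Each instance is chosen for the given width, which suffices to rule out guarantees that hold uniformly over realizable problems. They concern globally optimal least squares, so they do not constrain other estimators or the implicit regularization of gradient methods. They also concern the whole function $Q^\pi$. With a free intercept, the scalar policy value can be correct at an incorrect fixed point (van der Laan and Kallus, 2025, Appendix A).

We have not determined the optimal constant for $1/2\le\gamma\le1/\sqrt2$. We also leave open whether Theorem 1 extends to deep networks in a fixed dimension.

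---

**Appendix roadmap.** Appendix A contains the approximation lemmas, none of which involves an MDP. Appendix B adds the transition kernels and proves the main results.

## A Technical Lemmas

### A.1 Networks near a Polyhedral Surface

Fix $\delta\in(0,1/2)$, a width $m\ge2304/\delta^2$, and a unit vector $v\in\mathbb R^2$ not parallel to $\mathbf e_1$. Write $m-1=m_1+\dots+m_4$ with parts differing by at most one, so that $m_i+1\ge m/4$. Define
$$
\mathcal X:=\prod_{i=1}^4(0,m_i+1),\qquad G(x):=\sum_{i=1}^4\sum_{j=1}^{m_i}\sigma(x_i-j).
$$
Draw $x$ uniformly from $\mathcal X$. Independently, draw $(z,\xi)$ in one of two ways.

- With probability $1-\delta^2$, the draw is *central*: $(z,\xi)=(u_1,v\cdot u)$, where $u$ is uniform on the open disc $\mathbb D$ of radius $2$. Note that $\mathbb E[uu^\top]=I$.
- With probability $\delta^2$, the draw is *remote*: $(z,\xi)$ is uniform on $(-2-\delta^{-2},-2)\times(-1,1)$.

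For $\eta\in(0,1]$, the network input is $(x,y,z)\in\mathbb R^6$, where $y:=G(x)+\eta\xi$. The input determines $\xi$, the type of the draw, and $u$ when the draw is central. Moreover,
$$
\xi=\eta^{-1}\{\sigma(y+2)-2-G(x)\}\in\mathcal N_m .
$$
We regard networks as functions of $(x,z,\xi)$, whose law does not depend on $\eta$.

**Lemma S1 (Weak limits).** *Let $\eta_n\to0$, and suppose that $f_n\in\mathcal N_m$, evaluated with $\eta=\eta_n$, converges weakly in $L^2$ to $f$. There is a set $\mathcal X_0$ with $\Pr(x\notin\mathcal X_0)\le\delta^2$ such that one of the following holds almost surely on $\{x\in\mathcal X_0\}$:*

*(a) $f=\lambda\xi+\psi_0(x)+\psi_1(x)z$ for a constant $\lambda$;*

*(b) $f$ is a function of $(x,z)$.*

*Proof.* For an integer vector $\kappa$ with $0\le\kappa_i\le m_i$, the *cell* $\kappa$ is $\prod_i(\kappa_i,\kappa_i+1)$. Its *facet* $Z_\kappa$ consists of the points $(x,G(x),z)$ with $x$ in the cell and $-2-\delta^{-2}<z<2$. It is a convex, relatively open subset of the zero set of
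$$
F_\kappa:=y-\sum_i\kappa_ix_i+\sum_i\frac{\kappa_i(\kappa_i+1)}2 .
$$
Any three distinct $F_\kappa$ are linearly independent. Indeed, their $y$-coefficients equal one, so a dependence would make one of them a proper convex combination of the other two. This is impossible because the $x$-coefficients are linear in $\kappa$ and the constant term is strictly convex.

*Step 1: Local limits.* Write $f_n=c_n+\sum_ja_{j,n}\sigma(h_{j,n})$, where each $h_{j,n}$ has a unit coefficient vector. Pass to a subsequence on which $h_{j,n}\to h_j\ne0$.

Call the $m-1$ functions $x_i-j$ appearing in $G$ the *grid forms*. Let $\mathcal H$ contain the grid forms and one representative of each further proportionality class of nonconstant $h_j$. Thus $|\mathcal H|\le2m$. A point $t\in Z_\kappa$ is *ordinary* if no member of $\mathcal H$ vanishes at $t$.

On a fixed neighborhood of an ordinary point $t$, for large $n$, the network $f_n$ equals the affine function
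$$
A_n^t:=c_n+\sum_{j:h_j(t)>0}a_{j,n}h_{j,n}=\frac{\lambda_n}{\eta_n}F_\kappa+\psi_n(x,z),
$$
where the second equality defines $\lambda_n$ and $\psi_n$. Hence $f_n=\lambda_n\xi+\psi_n(x,z)$ when $(x,z)$ lies in a small fixed ball.

On this event, $1,x_1,\dots,x_4,z,\xi$ are linearly independent in $L^2$. Weak convergence therefore implies that $\lambda_n\to\lambda(t)$ and $\psi_n\to\psi^t$. Consequently, $f=\lambda(t)\xi+\psi^t(x,z)$ locally, and
$$
\eta_nA_n^t\to\lambda(t)F_\kappa . \tag{S1}
$$
Both limits depend on $t$ only through $\kappa$ and the signs of the members of $\mathcal H$ at $t$.

For $\ell\in\mathcal H$, let $J_{\ell,n}$ be the sum of $\pm a_{j,n}h_{j,n}$ over those $j$ for which $h_j$ is a multiple of $\ell$, each taken with the sign of that multiple. Set $J_\ell:=\lim_n\eta_nJ_{\ell,n}$ if this limit exists, and $J_\ell:=0$ otherwise.

Suppose that ordinary points $t\in Z_\kappa$ and $t'\in Z_{\kappa'}$ differ only in the sign of $\ell$, with $\ell(t')>0$. Then $A_n^{t'}-A_n^t=J_{\ell,n}$. By (S1), the limit exists and
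$$
J_\ell=\lambda(t')F_{\kappa'}-\lambda(t)F_\kappa . \tag{S2}
$$

*Step 2: Few exceptional cells.* Let $\mathcal L$ consist of $\mathcal H$ and the nonzero $J_\ell$, so that $|\mathcal L|\le3m$. Call $\kappa$ *bad* if $F_\kappa$ lies in the span of two members of $\mathcal L$, and *good* otherwise. Each such span contains at most two of the $F_\kappa$. Hence at most $2\binom{3m}{2}\le9m^2$ cells are bad.

A *row* is the set of cells obtained by varying one coordinate of $\kappa$. In each direction there are at least $(m/4)^3$ equally likely rows. Let $\mathcal X_0$ be the union of the cells whose four rows contain only good cells. Then
$$
\Pr(x\notin\mathcal X_0)\le4\cdot\frac{9m^2}{(m/4)^3}=\frac{2304}m\le\delta^2 .
$$

*Step 3: Constancy within a good facet.* Let $\kappa$ be good. No member of $\mathcal H$ vanishes identically on $Z_\kappa$, and no two have proportional restrictions to it, since either event would make $\kappa$ bad. Thus almost every point of $Z_\kappa$ is ordinary. Any two ordinary points are joined by a path in $Z_\kappa$ that crosses one hyperplane at a time.

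At such a crossing, (S2) gives $J_\ell=\{\lambda(t')-\lambda(t)\}F_\kappa$. Goodness forces $\lambda(t')=\lambda(t)$ and $J_\ell=0$. So $\lambda(t)$ has a single value $\lambda_\kappa$ on $Z_\kappa$.

*Step 4: Constancy along a row.* Let $\kappa$ and $\kappa'$ be good, with $\kappa'$ obtained by increasing $\kappa_i$ by one. Put $\ell=x_i-(\kappa_i+1)$, so that $F_{\kappa'}=F_\kappa-\ell$.

The common boundary of the two facets contains a relatively open subset of $\{\ell=F_\kappa=0\}$. No other $\ell'\in\mathcal H$ vanishes on this flat, because that would place $F_\kappa$ in the span of $\ell$ and $\ell'$. We may therefore apply (S2) across the boundary, obtaining
$$
J_\ell=(\lambda_{\kappa'}-\lambda_\kappa)F_\kappa-\lambda_{\kappa'}\ell .
$$
Goodness gives $\lambda_{\kappa'}=\lambda_\kappa$ and $J_\ell=-\lambda_\kappa\ell$.

The four rows through a cell of $\mathcal X_0$ cross every grid hyperplane. Hence all cells of $\mathcal X_0$ share one value $\lambda$, and $\eta_nJ_{\ell,n}\to-\lambda\ell$ for every grid form $\ell$.

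*Step 5: Counting neurons.* If $\lambda=0$, then (b) holds. Suppose that $\lambda\ne0$. Each of the $m-1$ grid forms is then proportional to some $h_j$. If no member of $\mathcal H$ has a zero in a facet over $\mathcal X_0$, then $\psi^t$ is a single affine function on each such facet, and (a) holds.

Otherwise, some $\ell^\ast\in\mathcal H$ cuts one of these facets. It is not a grid form, and Step 3 gives $\eta_nJ_{\ell^\ast,n}\to0$. The grid forms and $\ell^\ast$ now account for all $m$ neurons, one each. Every $\eta_na_{j,n}h_{j,n}$ therefore converges to zero or to a multiple of a grid form. None of these limits involves $y$. This contradicts (S1), whose limit has $y$-coefficient $\lambda\ne0$. ∎

Let $\bar f(u)$ be the average of $f$ over $x$ at the central value $u$, and let $\|\cdot\|_{\mathbb D}$ be the $L^2$ norm under the uniform law on $\mathbb D$. Fix a finite partition of $\mathbb D$ into sets of positive area and diameter at most $\delta$. Let $K$ denote conditional expectation given this partition. Then $K$ is a self-adjoint contraction, and it changes $a\cdot u$ by at most $\delta|a|$. For $a\in\mathbb R^2$, let $L_a$ equal $a\cdot u$ on central draws and zero on remote draws.

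**Lemma S2 (A network fits only one direction).** *There is $\eta\in(0,1]$ such that every $f\in\mathcal N_m$ satisfies at least one of the following:*

*(A) $\|K\bar f-c-\lambda\,v\cdot u\|_{\mathbb D}\le12\delta\|f\|$ for some $c,\lambda\in\mathbb R$;*

*(B) $|\langle f,L_{\mathbf e_2}\rangle|\le12\delta\|f\|$.*

*Proof.* Otherwise, for $\eta_n=1/n$, there are networks $f_n$ of unit norm that violate both statements. Pass to a weak limit $f$, with $\|f\|\le1$. The map $f\mapsto K\bar f$ is bounded and has finite rank. Thus $K\bar f$ is at distance at least $12\delta$ from the span of $1$ and $v\cdot u$, and $|\langle f,L_{\mathbf e_2}\rangle|\ge12\delta$.

Apply Lemma S1 and put $f^0:=f\,1\{x\in\mathcal X_0\}$. Cauchy–Schwarz in $x$ gives $\|\bar f-\overline{f^0}\|_{\mathbb D}\le2\delta$.

In case (b), $\overline{f^0}$ depends only on $u_1$ and is orthogonal to $u_2$. Hence $|\langle f,L_{\mathbf e_2}\rangle|\le2\delta$, a contradiction.

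In case (a), $\overline{f^0}=c+\lambda'v\cdot u+c'u_1$, where $c'=\mathbb E[\psi_1(x)1\{x\in\mathcal X_0\}]$. On remote draws, $z$ is independent of $(x,\xi)$ and has variance $\delta^{-4}/12$. Therefore
$$
1\ge\|f\|^2\ge\delta^2\cdot\frac{\delta^{-4}}{12}\,(c')^2 ,
$$
so $|c'|\le4\delta$. It follows that $\bar f$ is within $6\delta$ of $c+\lambda'v\cdot u$. Since $\|\bar f\|_{\mathbb D}\le2$, we have $|\lambda'|\le5$. Then $K\bar f$ is within $11\delta$ of the same function, again a contradiction. ∎

### A.2 Functions of Few Linear Projections

Fix integers $1\le r\le m$. Let $W=(Y,Y',Y'')$ have independent blocks $Y_1,\dots,Y_{m-1}\in\mathbb R$ and $(Y_j',Y_j'')\in\mathbb R^2$, $j\le r$. Each block has density proportional to $(8-|\cdot|^2)_+^2$. The joint density $\rho$ is continuously differentiable and compactly supported.

For a planar block, the squared length divided by $8$ has density $3(1-t)^2$ on $[0,1]$. Direct integration gives covariance $I$ and Fisher information $\frac32I$ for planar blocks, and Fisher information $\frac54$ for scalar blocks. Thus the score $S_w:=-\partial_w\rho/\rho$ satisfies $\|S_w\|^2\le\frac32|w|^2$.

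**Lemma S3 (Conditional expectations).** *Let $\mathcal E$ be a linear subspace, and write $\theta=\theta_{\mathcal E}+\theta_\perp$ for the corresponding orthogonal decomposition. Let $\Pi$ denote conditional expectation given $W_\perp$, and let $\mathbf e_j'$ be the coordinate vector of $Y_j'$. Then*
$$
\|(I-\Pi)(\theta\cdot W)\|^2\ge\tfrac23|\theta_{\mathcal E}|^2,\qquad\|\Pi Y_j'\|\le2|(\mathbf e_j')_\perp| .
$$

*Proof.* Let $w\in\mathcal E$ and let $\phi$ be a polynomial. The function $\partial_w(\phi\rho)$ integrates to zero along every line parallel to $w$. Hence
$$
\Pi(\partial_w\phi-\phi S_w)=0. \tag{S3}
$$
Take $\phi=1$ and $w=\theta_{\mathcal E}$. Integration by parts gives
$$
|w|^2=\mathbb E[S_w\,\theta\cdot W]=\mathbb E[S_w(I-\Pi)(\theta\cdot W)],
$$
and Cauchy–Schwarz proves the first claim.

Next take $\phi=\{8-(Y_j')^2-(Y_j'')^2\}/6$, for which $\partial_{\mathbf e_j'}(\phi\rho)=-Y_j'\rho$. With $w'=(\mathbf e_j')_\perp$, (S3) yields $-\Pi Y_j'=\Pi(\partial_{w'}\phi-\phi S_{w'})$. Since $0\le\phi\le4/3$ on the support, the norm is at most $(\frac13+\frac43\sqrt{3/2})|w'|\le2|w'|$. ∎

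Draw uniform signs $\kappa\in\{\pm1\}^{m-1}$ and $\omega\in\{\pm1\}^r$, independently of each other and of $W$. Define
$$
x=3\kappa+Y,\qquad z=3\omega+Y',\qquad \xi=r^{-1/2}\sum_jY_j'',\qquad y=r^{-1/2}\sum_i|x_i|+\xi .
$$
The network input is $(x,y,z)\in\mathbb R^{m+r}$. As $\sqrt8<3$, we have $|x_i|=3+\kappa_iY_i$ and
$$
q:=r^{-1/2}\sum_j(|z_j|-3)=r^{-1/2}\,\omega\cdot Y'.
$$
The pair $(q,\xi)$ is a normalized sum of independent, orthogonally invariant planar vectors. Its law is therefore orthogonally invariant, with covariance $I$. Also $\xi\in\mathcal I_m$, since it depends only on $(x,y)$.

**Lemma S4 (Exact projection).** *If $A\ne0$ and $|A|\ge7|a|$, then $A\xi$ is the unique closest point to $A\xi+aq$ in $\mathcal I_m$.*

*Proof.* Every $f\in\mathcal I_m$ is invariant along some $r$-dimensional subspace of the input space. Let the columns of $V$ be an orthonormal basis of this subspace, with row blocks $V_x$, $v_y^\top$, and $V_z$.

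Given the signs, the input is an affine function of $W$. Its linear part maps $\widetilde V$ to $V$, where
$$
\widetilde V:=\begin{pmatrix}V_x\\V_z\\r^{-1/2}\mathbf 1\zeta^\top\end{pmatrix},\qquad\zeta:=v_y-r^{-1/2}V_x^\top\kappa .
$$
Let $\mathcal E$ be the range of $\widetilde V$, which depends on $\kappa$ but not on $\omega$. Let $\Pi$ denote conditional expectation given $(\kappa,\omega,W_\perp)$. Then $\Pi f=f$.

Put $U=|\zeta|^2$ and $D=\mathbb E[U/(1+U)]$. The matrix $\widetilde V$ is injective and $\widetilde V^\top\widetilde V\preceq I+\zeta\zeta^\top$. Hence
$$
|\theta_{\mathcal E}|^2\ge\theta^\top\widetilde V\Big(I-\frac{\zeta\zeta^\top}{1+U}\Big)\widetilde V^\top\theta . \tag{S4}
$$
The coefficient vector $\theta$ of $\xi$ satisfies $\widetilde V^\top\theta=\zeta$. Lemma S3 and (S4) therefore give
$$
\|(I-\Pi)\xi\|^2\ge\tfrac23D . \tag{S5}
$$

Let $\bar U:=\mathbb EU=|v_y|^2+\|V_x\|_F^2/r\le2$. The fourth-moment bound for vector-valued Rademacher sums gives $\mathbb EU^2\le3\bar U^2$. Here the constant term of $\zeta$ can be given its own random sign without changing the law of $U$. By Cauchy–Schwarz,
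$$
\bar U^2\le D\,\mathbb E[U(1+U)]\le7D\bar U ,
$$
so $\bar U\le7D$.

Summing (S4) over $\theta=\mathbf e_j'$ and using $r-\|V_z\|_F^2=|v_y|^2+\|V_x\|_F^2$ gives
$$
\sum_j|(\mathbf e_j')_\perp|^2\le r-\|V_z\|_F^2+\frac U{1+U}\le r\bar U+\frac U{1+U}.
$$
Averaging over $\omega$ removes the cross terms in $\|\Pi q\|^2$. Lemma S3 then yields
$$
\|\Pi q\|^2=\frac1r\sum_j\|\Pi Y_j'\|^2\le4(\bar U+D)\le32D . \tag{S6}
$$

Under $\omega\mapsto-\omega$, the function $(I-\Pi)q$ changes sign and $(I-\Pi)\xi$ does not. They are therefore orthogonal. By (S5) and (S6),
$$
\|A\xi+aq-f\|^2\ge A^2\|(I-\Pi)\xi\|^2+a^2(1-\|\Pi q\|^2)\ge a^2+\big(\tfrac23A^2-32a^2\big)D .
$$
The coefficient of $D$ is positive because $2/3>32/49$. The loss is thus at least $a^2$, which $A\xi$ attains.

Equality forces $D=0$. Then $\Pi q=0$ by (S6), so $\langle f,q\rangle=0$ and the loss equals $a^2+\|A\xi-f\|^2$. Hence $f=A\xi$. ∎

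### A.3 Merging Neurons

**Lemma S5 (Approximate projection inequality).** *Suppose that $f$ minimizes $\|g-\cdot\|^2$ over $\mathcal N_{m,B}$ to within $B^2/m^2$. For all finite $s\ge1$, $h\in\mathcal N_{s,B}$, and $t\in[0,1]$,*
$$
2t\langle g-f,h-f\rangle\le t^2\|h-f\|^2+5sB^2/m^2 .
$$

*Proof.* Consider a network of norm at most $B$ with more than $m$ nonzero neurons. Absorb signs into the neurons, so that their coefficients are positive. Let $a\phi$ and $a'\phi'$ be the two terms with the smallest coefficients. Then $a+a'\le2B/m$ and $\|\phi\|,\|\phi'\|\le1$.

Replace these terms by $(a+a')\phi$ with probability $a/(a+a')$, and by $(a+a')\phi'$ otherwise. This removes a neuron and preserves the norm constraint. The change has mean zero and expected squared norm $aa'\|\phi-\phi'\|^2\le4B^2/m^2$. One of the two outcomes therefore increases the squared distance to $g$ by at most $4B^2/m^2$.

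Apply this step at most $s$ times to $f+t(h-f)\in\mathcal N_{m+s,B}$. Near-optimality of $f$ gives
$$
\|g-f\|^2\le\|g-f-t(h-f)\|^2+(4s+1)B^2/m^2 .
$$
Expanding the square proves the claim. ∎

## B Proofs of Main Results

Every $2\times2$ matrix $\Omega$ of operator norm at most one equals $\mathbb E[O^\top]$ for a random orthogonal matrix $O$. To see this, replace each singular value by a random sign with that mean. In both constructions we specify a bounded $Q^\pi$ and set $r_0:=Q^\pi-\gamma P_\pi Q^\pi$. Then
$$
\mathcal Tf=Q^\pi+\gamma P_\pi(f-Q^\pi). \tag{S7}
$$

### B.1 Proof of Proposition 1

Write $g=\mathcal TQ^{(k)}$ and $f=Q^{(k+1)}$, so that $\|g-Q^\pi\|\le\bar\gamma\varepsilon_k$. Under realizability, $\|f-g\|\le\|Q^\pi-g\|+\sqrt\tau$. The triangle inequality proves (i).

For (ii), let $\Pi$ project onto $\mathbb Rf\subseteq\mathcal F$. Near-optimality and Pythagoras give $\|f-\Pi g\|^2\le\tau$. Also,
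$$
\|\Pi g-Q^\pi\|^2=\|\Pi(g-Q^\pi)\|^2+\|Q^\pi-\Pi Q^\pi\|^2\le\bar\gamma^2\varepsilon_k^2+\|Q^\pi\|^2 .
$$
The map $t\mapsto(\bar\gamma^2t^2+\|Q^\pi\|^2)^{1/2}$ is increasing and $\bar\gamma$-Lipschitz on $[0,\infty)$. Its fixed point is $(1-\bar\gamma^2)^{-1/2}\|Q^\pi\|\ge\varepsilon_0$. Induction proves (ii). ∎

### B.2 Proof of Theorem 1

Choose $(v,\Omega)$ from P1 or P2 so that $\lim_k|\lambda_k^\star v-\mathbf e_1|>\varphi$. Choose a compact interval $\Lambda$ on which $\Delta>0$ and whose interior contains the closure of $\{\lambda_k^\star\}$. Set
$$
\bar b:=\max_{\lambda\in\Lambda}|b(\lambda)|,\qquad M:=2+2\bar b,\qquad R:=5+2\bar b .
$$
For a sufficiently small $\delta$, take $\tau_0=\delta$ and $m_0=2304/\delta^2$. Implied constants below depend only on $(\gamma,\varphi)$, and errors in functions are measured in $L^2$.

*Step 1: The instance.* Let $\nu_b$ be the input law of Appendix A.1, with $\eta$ from Lemma S2. Its support is bounded, and rescaling it into $[-1,1]^6$ leaves $\mathcal N_m$ unchanged. Set $Q^\pi:=\sigma(z+2)-2$. Then $\|Q^\pi\|_\infty\le2$, $\|Q^\pi\|^2=1+3\delta^2$, and
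$$
Q^\pi=L_{\mathbf e_1}+O(\delta),\qquad\xi=L_v+O(\delta).
$$
Transitions are defined as follows.

- A remote state moves to a fresh central draw.
- A central state moves to a fresh remote draw with probability $\delta^2/(1-\delta^2)$.
- Otherwise, a central state stays central. It draws a fresh $x$ and a fresh $O$, and its new $u$ is uniform on the partition set containing $Ou$.

These transitions preserve $\nu_b$. Since remote states have mass $\delta^2$, Cauchy–Schwarz gives
$$
P_\pi f=1\{\text{central}\}\,\mathbb E_O[(K\bar f)(Ou)]+O(\delta\|f\|).
$$
In particular, $P_\pi Q^\pi=L_{\Omega\mathbf e_1}+O(\delta)$. If $f$ satisfies (A) with $(c,\lambda)$, then $|c|+|\lambda|=O(\|f\|)$ and
$$
P_\pi f=c+L_{\lambda\Omega v}+O(\delta\|f\|). \tag{S8}
$$

The functions $1,L_{\mathbf e_1},L_{\mathbf e_2}$ are orthogonal, with norms $1+O(\delta^2)$. Because $K$ is self-adjoint and nearly fixes linear functions, (A) also implies
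$$
\big(\langle f,1\rangle,\langle f,L_{\mathbf e_1}\rangle,\langle f,L_{\mathbf e_2}\rangle\big)=(c,\lambda v)+O(\delta\|f\|). \tag{S9}
$$

*Step 2: One iteration.* Suppose that $\|Q^{(k)}\|\le R$ and that $Q^{(k)}$ satisfies (A) with $|c_k|\le1$ and $\lambda_k\in\Lambda$. Put $b=b(\lambda_k)$. By (S7) and (S8),
$$
g:=\mathcal TQ^{(k)}=\gamma c_k+L_b+O(\delta).
$$
Comparison with the zero network gives $\|Q^{(k+1)}\|\le2\|g\|+\sqrt\delta\le R$. The network $\gamma c_k+(v\cdot b)\xi$ is bounded by $M$ and so belongs to $\mathcal F$. Comparison with it gives
$$
\|Q^{(k+1)}-g\|^2\le|b|^2-(v\cdot b)^2+O(\delta). \tag{S10}
$$

If $Q^{(k+1)}$ satisfied (B), its loss would be at least $|b|^2-(\mathbf e_1\cdot b)^2-O(\delta)$. For small $\delta$, this contradicts (S10), since $\min_\Lambda\Delta>0$. Thus $Q^{(k+1)}$ satisfies (A) with some $(c_{k+1},\lambda_{k+1})$. By (S9) and Bessel's inequality, its loss is at least
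$$
(c_{k+1}-\gamma c_k)^2+(\lambda_{k+1}-v\cdot b)^2+|b|^2-(v\cdot b)^2-O(\delta).
$$
Combining this with (S10) yields, for a constant $C$,
$$
|c_{k+1}-\gamma c_k|+|\lambda_{k+1}-v\cdot b(\lambda_k)|\le C\sqrt\delta .
$$

*Step 3: Induction.* Start from $c_0=\lambda_0=0$. The map $\lambda\mapsto v\cdot b(\lambda)$ is $\gamma$-Lipschitz, so Step 2 preserves the bound
$$
|c_k|+|\lambda_k-\lambda_k^\star|\le\frac{C\sqrt\delta}{1-\gamma}.
$$
For small $\delta$, this bound implies $|c_k|\le1$ and $\lambda_k\in\Lambda$, which closes the induction. Finally, (S9) and Bessel's inequality give
$$
\varepsilon_k\ge|\lambda_k^\star v-\mathbf e_1|-O(\sqrt\delta).
$$
Since $\|Q^\pi\|\to1$ as $\delta\to0$, a sufficiently small $\delta$ proves the theorem. ∎

### B.3 Proofs of Theorem 2 and Theorem 3(ii)

Let $\nu_b$ be the input law of Appendix A.2. Rescale the input into the unit cube by
$$
\tilde x=x/6,\qquad\tilde z=z/6,\qquad\tilde y=\sqrt r\,y/(9m).
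$$
This leaves $\mathcal I_m$ unchanged. The linear form $\ell:=9m\tilde y+6\sum_i\tilde x_i$ has coefficients of $\ell_1$ norm at most $15m$, and
$$
\sqrt r\,\xi=30m\,\sigma\Big(\frac{\ell+15m}{30m}\Big)-15m-12\sum_{i=1}^{m-1}\sigma(\tilde x_i),
$$
$$
\sqrt r\,q=6\sum_{j=1}^r\{\sigma(\tilde z_j)+\sigma(-\tilde z_j)\}-3r .
$$
Therefore
$$
\xi\in\mathcal N_{m,\,57m/\sqrt r},\qquad q\in\mathcal N_{2r,\,15\sqrt r},\qquad\|\xi\|_\infty,\|q\|_\infty\le3\sqrt r . \tag{S11}
$$

To make a transition, draw $O$. Then draw the next state from $\nu_b$, conditioned on its value of $(q,\xi)$ being $O$ applied to the current value. Orthogonal invariance makes $\nu_b$ stationary. On the coefficient vectors of $a_1q+a_2\xi$, the operator $P_\pi$ acts exactly as $\Omega$.

Set $Q^\pi=\Theta q$ for some $\Theta>0$, and take $v=\mathbf e_2$. By (S7),
$$
\mathcal T(\Theta\lambda\xi)=\Theta\{b_1(\lambda)q+b_2(\lambda)\xi\}.
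$$
Suppose that $b_2(\lambda_k^\star)\ge7|b_1(\lambda_k^\star)|>0$ and $\Theta\lambda_k^\star\xi\in\mathcal F\subseteq\mathcal I_m$ for every $k$. Lemma S4 and induction then show that the unique $0$-run is $Q^{(k)}=\Theta\lambda_k^\star\xi$. Hence
$$
\varepsilon_k^2=\Theta^2\{1+(\lambda_k^\star)^2\}. \tag{S12}
$$

*Theorem 2.* Take $r=1$, $\Theta=1$, and P1. Then $b_2/b_1=\gamma/\varsigma\ge7$, because $\gamma^2\ge49/50$. By (S11), the iterates lie in $\mathcal N_m$ and are bounded by $3/\varsigma$. Equation (S12) is the stated formula. ∎

*Theorem 3(ii).* Take P3, so that $b_2=7b_1$ and $\lambda_k^\star=14/H$ for $k\ge1$. Set
$$
r:=\min\{\lfloor s/2\rfloor,\lceil m/H\rceil\},\qquad\Theta:=\frac B{800}\min\Big\{\frac1{\sqrt r},\frac{H\sqrt r}m\Big\}.
$$
The dimension is $m+r\le3m/2$. Since $14\cdot57\le800$, (S11) gives $Q^\pi\in\mathcal N_{s,B}$ and $(14\Theta/H)\xi\in\mathcal N_{m,B}$. The reward $r_0=(2\Theta/H)(q+7\xi)$ is bounded by $48\Theta\sqrt r/H\le B/H$.

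Finally, $\min\{s/3,m/H\}\le r\le\max\{1,2m/H\}$. Equation (S12) therefore yields
$$
\varepsilon_k\ge\Theta\ge\frac B{800\sqrt3}\,\mathcal R(m,s,H)\ge\frac B{1400}\,\mathcal R(m,s,H).\qquad∎
$$

### B.4 Proof of Theorem 3(i)

Write $g=\mathcal TQ^{(k)}$ and $f=Q^{(k+1)}$. By (1),
$$
\langle g-f,Q^\pi-f\rangle\ge\varepsilon_{k+1}^2-\bar\gamma\varepsilon_k\varepsilon_{k+1}. \tag{S13}
$$
We have $\varepsilon_0\le B$ and $\varepsilon_k\le2B$, which gives the first branch of $\mathcal R$.

For the second branch, apply Lemma S5 with $h\in\mathcal N_{1,B}$ and $t=1/m$. Since $\|h-f\|\le2B$, we obtain $\langle g-f,h-f\rangle\le9B^2/m$. This inequality is affine and continuous in $h$, so it extends to $h=Q^\pi\in\mathcal N_{\infty,B}$.

Put $\rho_1=3B\sqrt{H/m}$. By (S13), either $\varepsilon_{k+1}\le\rho_1$ or $\varepsilon_{k+1}\le\bar\gamma\varepsilon_k+\rho_1/H$. Induction gives $\varepsilon_k\le\bar\gamma^kB+\rho_1$.

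For the third branch, let $s<\infty$ and $\rho_2=3B\sqrt s/m$. If $\varepsilon_{k+1}>\rho_2$, apply Lemma S5 with $h=Q^\pi$ and $t=\rho_2/\varepsilon_{k+1}$. It gives $\langle g-f,Q^\pi-f\rangle\le\rho_2\varepsilon_{k+1}$. By (S13),
$$
\varepsilon_{k+1}\le\bar\gamma\varepsilon_k+\rho_2 ,
$$
which also holds when $\varepsilon_{k+1}\le\rho_2$. Iterating gives $\varepsilon_k\le\bar\gamma^kB+3BH\sqrt s/m$. ∎
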